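\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\sx}{\mathsf x}
\newcommand{\sy}{\mathsf y}
\newcommand{\sw}{\mathsf w}
\newcommand{\sz}{\mathsf z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Recovery Thresholds for Multimodal Tomography\\ of Random Samples with the Finite Radon Transform}
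\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint reconstruction from X-ray fluorescence and transmission data couples the elemental images through nonnegativity and a linear combination constraint. We determine how many angles this model needs, and how the answer depends on which agent measures which angle. We use the finite (periodic) Radon transform on a $p\times p$ grid, with $p\to\infty$ prime. The set of elements present at a pixel is i.i.d., no element is present everywhere, and each element is measured at a positive fraction of the angles. For every such composition law and every deterministic allocation of angles with limiting proportions, we define an index $\kappa_*$ by a problem with matrix constraints that does not involve $p$. With probability tending to one, recovery is exact and stable if $\kappa_*<1$, and the minimizer is not unique if $\kappa_*>1$. For noncritical allocations with a positive fraction of common angles and no vanishingly rare type of angle, we also identify the combinations of elements that are recovered when full recovery fails. We solve several cases in closed form, including an exact tradeoff between fluorescence and transmission angles for two equally abundant elements. In general the threshold differs from that of Gaussian measurements.
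\end{abstract}

\section{Introduction}
X-ray fluorescence (XRF) tomography produces one image for each chemical element of a sample. It is slow and dose-intensive, so it is run with few angles. X-ray transmission (XRT) tomography is much cheaper, but it sees only a weighted sum of the elemental images. Experience with X-rays and with electrons shows that such modalities are better reconstructed together than apart \cite{di,schwartz}.

Byeon, Ryu, Di, and Kim \cite{firm} pose the joint reconstruction as a constrained least squares problem with one agent per dataset, and they solve it by a federated algorithm. Their theory controls the optimization error, while the benefit of multimodality is shown numerically. This leaves open the question behind the model: when is its minimizer the true sample, and how many fluorescence angles does the second modality save? We answer this question for random samples on a periodic grid.

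\subsection{Problem statement}
There are $q=N-1$ elements with coefficients $c_i>0$. Agent $i\in[q]$ holds the XRF data of element $i$, and agent $N$ holds the XRT data. We study
\begin{subequations}\label{model}
\begin{align}
\min_w\ & \sum_{i=1}^N |A_iw_i-b_i|^2\\
\text{s.t. }\ & w_1,\dots,w_N\ge0,\qquad w_N=\sum_{i=1}^{q}c_iw_i ,
\end{align}
\end{subequations}
where $A_i$ is the finite Radon transform restricted to a set $\Theta_i$ of angles. The data are $b_i=A_iw_i^\dagger+e_i$, where $w^\dagger$ is the true sample and $e$ is noise. The model of \cite{firm} uses one matrix for all agents. We allow the sets $\Theta_i$ to differ, as they do between facilities. We ask for which $\Theta_1,\dots,\Theta_N$ the sample $w^\dagger$ is the only minimizer when $e=0$.

\subsection{Related literature}
For one nonnegative image and Gaussian measurements, the sharp threshold is due to Donoho and Tanner \cite{dt05}. For general convex programs with Gaussian measurements it is given by the statistical dimension of a cone \cite{almt}. The scalar threshold is observed for many other matrices \cite{dt09}, including those of computed tomography \cite{js}, and it was proved for classes of matrices with independent entries in \cite{blm}. Average-case recovery from a few tomographic views is analyzed in \cite{ps}. For structured matrices, Dudeja, Sen, and Lu \cite{dsl} prove universality of strongly convex regression after randomizing signs, and Gorini, Jones, Kunisky, and Pesenti \cite{gjkp} determine the dynamics of polynomial first-order methods on certain deterministic matrices. Exact basis pursuit with structured measurements is studied in \cite{proj}.

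These thresholds concern a single signal and are described by scalars. In \eqref{model} the elements are coupled in two incompatible ways: at each pixel by a cone, and at each angle by a subspace that depends on the agents who use that angle. For multichannel problems, sufficient sampling rates have been given in \cite{gav,ca}. Matrix order parameters appear in message passing for pooled data \cite{pooled} and in the study of projections of Gaussian point clouds \cite{mz}. We know of no earlier sharp threshold for \eqref{model}. For one element our criterion reduces to the Donoho--Tanner curve, which we use only as a baseline.

Our proof borrows the divergence-free form of message passing \cite{oamp}, Chatterjee's approach to normal approximation through second derivatives \cite{chatterjee}, and the iterated truncation of Lyubarskii and Vershynin \cite{lv}. As in \cite{kudekar}, a symmetry group takes the place of randomness in the matrix.

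\subsection{Contributions}
All results are for the periodic model of \S\ref{sec:model}, under Assumption~\ref{ass}.
\begin{itemize}
\item \emph{The threshold.} A single index $\kappa_*$ separates exact and stable recovery from nonuniqueness (Theorem~\ref{thm:main}). The elements may be mixed, correlated with each other, and unequally abundant. The angle sets are deterministic and may overlap in any way, and the XRT data may be incomplete.
\item \emph{Partial recovery.} When $\kappa_*>1$, some combinations of elements may still be recovered exactly. Theorem~\ref{thm:partial} identifies them for noncritical allocations in which the XRF agents share a positive fraction of angles and every type of angle that occurs has positive frequency.
\item \emph{The value of multimodality.} Suppose each pixel holds one of three equally likely elements. Each XRF agent then needs $55.4\%$ of the angles without XRT, $41.7\%$ with complete XRT and common angles, and $27.8\%$ with complete XRT and disjoint angles. For two such elements and nested angle sets, we find the whole tradeoff between XRF and XRT.
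\item \emph{Departure from the Gaussian rule.} We give a three-element sample with two distinct transitions, for which \eqref{model} fails although equally many Gaussian measurements succeed.
\end{itemize}

\subsection{Notation and organization of the paper}
We write $[q]=\{1,\dots,q\}$, $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order, $\Pi_C$ for the projection onto a closed convex set $C$, and $C^\circ$ for the polar of a cone. An image $X$ assigns a vector $X_v$ to each of $n$ pixels. We put $\langle X,Y\rangle_n=n^{-1}\sum_v\langle X_v,Y_v\rangle$, $\|X\|_1=n^{-1}\sum_v|X_v|$, and $\|X\|_\infty=\max_v|X_v|$. The norm $\|\cdot\|_{L^r}$ refers to random variables, and $\Phi$ is the standard normal distribution function. ``With high probability'' means with probability tending to one as $p\to\infty$. Constants do not depend on $p$.

The model is set up in \S\ref{sec:model}. The criterion is stated and proved in \S\ref{sec:main} and evaluated in \S\ref{sec:explicit}. We conclude in \S\ref{sec:concl}. Two analytic lemmas are proved in the appendices.

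\section{Mathematical Model}\label{sec:model}
Let $p$ be prime. The pixels are the $n=p^2$ points of $G=\mathbb F_p^2$. An \emph{angle} is one of the $p+1$ lines $\theta\subset G$ through the origin, and $A_\theta w$ lists the sums of $w$ over the $p$ translates of $\theta$ \cite{mf}. The matrix $A_i$ stacks the $A_\theta$ with $\theta\in\Theta_i$. Let $J$ replace an image by its average, and put $P_\theta=p^{-1}A_\theta^\top A_\theta-J$. Then
\begin{equation}\label{slice}
(P_\theta)_{uv}=p^{-1}\mathbf 1\{u-v\in\theta\}-p^{-2},\qquad J+\sum_\theta P_\theta=I ,
\end{equation}
and $J$ and the $P_\theta$ are mutually orthogonal projections. They act on vector-valued images componentwise. The \emph{type} of an angle is the set $\tau(\theta)=\{i\in[N]:\theta\in\Theta_i\}$ of agents that use it.

\begin{assumption}\label{ass}
(i) For each $\tau\subseteq[N]$, the fraction of angles of type $\tau$ converges to a limit $\nu_\tau$, and $\sum_{\tau\ni i}\nu_\tau>0$ for each $i\in[q]$.
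(ii) The sample $w^\dagger$ is feasible for \eqref{model}. The sets $\sigma_v=\{i\in[q]:w_i^\dagger(v)>0\}$ are i.i.d.\ with a fixed law, and $\mathbb P(i\notin\sigma_v)>0$ for each $i\in[q]$.
\end{assumption}

The positive values of $w^\dagger$ are arbitrary. For a feasible $w$, consider the $\R^q$-valued image $X=(c_i(w_i-w_i^\dagger))_{i\in[q]}$. Its value at pixel $v$ lies in the cone $C_{\sigma_v}$, and data at an angle of type $\tau$ cannot see the subspace $K_\tau$, where
\begin{equation}\label{tomo}
\begin{aligned}
C_\sigma&=\{x\in\R^q: x_i\ge0\text{ for } i\notin\sigma\},\\
K_\tau&=\{x\in\R^q: x_i=0\text{ for } i\in\tau\cap[q],\text{ and }\textstyle\sum_ix_i=0\text{ if }N\in\tau\}.
\end{aligned}
\end{equation}
The proofs pass to duals and quotients of this structure, so we describe it abstractly.

\begin{definition}
A \emph{system} consists of a Euclidean space $V$ and the following data:
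\begin{itemize}
\item polyhedral cones $C_\sigma\subseteq V$, indexed by finitely many labels of positive probability;
\item subspaces $K_\tau\subseteq V$, indexed by finitely many types with frequencies $\nu_\tau\ge0$ that sum to one;
\item a subspace $K_0\subseteq V$.
\end{itemize}
A \emph{design} assigns a type $\tau(\theta)$ to each angle, for each $p$, so that the fractions of the types converge to $\nu$. With i.i.d.\ labels $\sigma_v$, put
\[
\cC=\{X:X_v\in C_{\sigma_v}\ \forall v\},\qquad
\cL=\{X:(JX)_v\in K_0,\ (P_\theta X)_v\in K_{\tau(\theta)}\ \forall v,\theta\}.
\]
A \emph{ghost} is a nonzero element of $\cC\cap\cL$. The system is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\bigcap_{\nu_\tau>0}K_\tau=\{0\}$;
\item[(R2)] some $\ell\in K_0^\perp$ satisfies $\langle\ell,x\rangle>0$ for all nonzero $x\in\bigcap_\sigma C_\sigma$.
\end{enumerate}
The \emph{dual system} has the data $C_\sigma^\circ$, $K_\tau^\perp$, $K_0^\perp$. Its two sets are $\cC^\circ$ and $\cL^\perp$.
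\end{definition}

The \emph{tomographic system} is \eqref{tomo} with $K_0=\{0\}$. It is regular by Assumption~\ref{ass}, with $\ell=(1,\dots,1)$. When $e=0$, every minimizer other than $w^\dagger$ gives a ghost. Conversely, a small multiple of any ghost gives another minimizer. We call an angle \emph{full} if its subspace is $\{0\}$. A full type of frequency zero may be added to any system.

\begin{remark}\label{rem:same}
Suppose $e=0$ and $\Theta_N\subseteq\Theta_i$ for all $i\in[q]$, as when all agents use one matrix. Then the XRT equations follow from the XRF equations, so the coupling removes no ambiguity from any elemental image. It may still improve the XRT image or steer an algorithm to a better minimizer. A gain in the identifiability of the elements requires different angle sets.
\end{remark}

\section{Recovery Thresholds}\label{sec:main}
We state the criterion in \S\ref{sec:crit}. In \S\ref{sec:ap} we show that alternating projections produce a dual certificate when the criterion holds, and in \S\ref{sec:exact} we deduce exact recovery. The converse follows by duality in \S\ref{sec:dual}, and \S\ref{sec:partial} treats partial recovery.

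\subsection{Proposed criterion}\label{sec:crit}
Let $\sigma$ be a random label and $g$ an independent standard Gaussian vector of any finite dimension. For a square-integrable $\sx=\sx(\sigma,g)\in V$, put
\[
\Sigma_\sx=\E[\sx g^\top]\,\E[g\sx^\top],\qquad \Gamma_\sx=\Cov(\sx)-\Sigma_\sx .
\]
These are the covariances of the part of $\sx$ that is linear in $g$ and of the remainder. For matrices $B_\tau$ of a common size, put $\bar B=\sum\nu_\tau B_\tau$, $\E BB^\top=\sum\nu_\tau B_\tau B_\tau^\top$, and $\Cov B=\E BB^\top-\bar B\bar B^\top$.

\begin{definition}\label{def:gg}
A \emph{Gaussian ghost of level $\kappa>0$} is a pair $(\sx,B)$ such that $\sx$ is not almost surely zero, $\sx\in C_\sigma$ almost surely, $\E\sx\in K_0$, the columns of $B_\tau$ lie in $K_\tau$, and
\begin{equation}\label{gg}
\Gamma_\sx\preceq\bar B\bar B^\top,\qquad \kappa\,\E BB^\top\preceq\Sigma_\sx+\bar B\bar B^\top .
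\end{equation}
The \emph{index} $\kappa_*$ of a system is the supremum of the levels of its Gaussian ghosts, or $0$ if there are none.
\end{definition}

Informally, $\sx$ is the value of a ghost at one pixel. Its linear part is noise created by all the other pixels. Its remainder is spread evenly over the angles, and $B_\tau$ records how the noise cancels this remainder in the directions measured at angles of type $\tau$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\kappa_*$ be the index of the tomographic system.
\begin{enumerate}
\item[(i)] If $\kappa_*<1$, there is a constant $C$ with the following property. With high probability, for every noise $e$, every minimizer $\widehat w$ of \eqref{model} satisfies
\[
\sum_{i=1}^N\|\widehat w_i-w_i^\dagger\|_1\le Cp^{-3/2}|e| .
\]
In particular $w^\dagger$ is the only minimizer when $e=0$.
\item[(ii)] If $\kappa_*>1$ and $e=0$, then with high probability $w^\dagger$ is not the only minimizer.
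\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scale}
The case $\kappa_*=1$ is exceptional. Let $\nu^\eta$ be the mixture of $\nu$, with weight $1-\eta$, and the type $[N]$, with weight $\eta$. Replacing $B$ by $B/(1-\eta)$ in \eqref{gg} gives
\begin{equation}\label{scale}
\kappa_*(\nu^\eta)=(1-\eta)\,\kappa_*(\nu).
\end{equation}
So each segment $\{\nu^\eta:0\le\eta<1\}$ contains at most one point of index $1$.
\end{remark}

For $\kappa\ge1$, the second inequality in \eqref{gg} implies
\begin{equation}\label{covB}
\kappa\Cov B\preceq\Sigma_\sx .
\end{equation}
We use the following consequence several times.

\begin{lemma}\label{lem:nonzero}
In a regular system, every Gaussian ghost of level $\kappa\ge1$ has $\Sigma_\sx\ne0$.
\end{lemma}
\begin{proof}
If $\Sigma_\sx=0$, then $B_\tau=\bar B$ whenever $\nu_\tau>0$, by \eqref{covB}. So $\bar B=0$ by (R1), and $\Gamma_\sx=0$. Thus $\sx$ is a constant in $K_0\cap\bigcap_\sigma C_\sigma$, which is $\{0\}$ by (R2).
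\end{proof}

\subsection{Relation of the criterion to alternating projections}\label{sec:ap}
In this subsection and the next, we fix a regular system with no Gaussian ghost of level $1$, and a design for it. We write $\varphi_\sigma=\dist(\cdot,C_\sigma)$.

We generate all randomness from i.i.d.\ standard Gaussian vectors $\xi_v=(\xi_v^1,\xi_v^2,h_v)\in\R\times\R\times V$. The label $\sigma_v$ is a step function of $\xi^1_v$ with finitely many jumps. A \emph{field} is an image that depends on $\xi$ and is equivariant under the maps $v\mapsto av+b$ of $G$, where $a\in\mathbb F_p\setminus\{0\}$ and $b\in G$. In particular, all its pixels have the same law. Its Lipschitz constant refers to the unnormalized Euclidean norms of $\xi$ and of the image.

A \emph{multiplier} is an operator $t_0J+\sum_\theta t_\theta P_\theta$ with real coefficients bounded uniformly in $p$. It maps fields to fields. A field is \emph{computable} if its components arise from those of $\xi$ by a fixed number of operations of two kinds:
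\begin{itemize}
\item apply a multiplier;
\item apply, at every pixel, a fixed $C^2$ function with bounded first and second derivatives to earlier fields.
\end{itemize}
Let $P_\tau$ be the sum of the $P_\theta$ of type $\tau$. The following state evolution lemma is proved in Appendix~\ref{app:se}.

\begin{lemma}\label{lem:se}
Let $X$ be a computable $V$-valued field. Every sequence of primes has a subsequence along which $X_v=m+Z_v+W_v+o(1)$ in $L^2$, where $m\in V$, and $Z,W$ are fields with the following properties.
\begin{enumerate}
\item[(a)] $(\sigma_v,Z_v,W_v)$ converges in law, with second moments, to $(\sigma,\sz,\sw)$. Here $\sz$ is a centered Gaussian vector independent of $\sigma$, $\E\sw=0$, and $\E\sz\sw^\top=0$.
\item[(b)] $(JW)_v\to0$ in $L^2$, and $\E(P_\tau W)_v(P_\tau W)_v^\top\to\nu_\tau\E\sw\sw^\top$ for every type $\tau$.
\end{enumerate}
\end{lemma}

It follows that no computable field can approximate a ghost, however many operations it uses.

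\begin{proposition}\label{prop:gap}
There is $c\in(0,1]$ such that for every computable field $X$ with $X\in\cL$, and along every sequence of primes on which $\frac12\le\|X_v\|_{L^2}\le2$,
\[
\liminf\ \E\min\{1,\varphi_{\sigma_v}(X_v)\}^2\ge c .
\]
\end{proposition}
\begin{proof}
Consider one such field, and pass to a subsequence as in Lemma~\ref{lem:se}. Put $\Sigma=\Cov\sz$ and $\Gamma=\Cov\sw$. Since $JX$ takes values in $K_0$, we have $m\in K_0$. Also
\begin{equation}\label{normal}
\tfrac14\le|m|^2+\tr\Sigma+\tr\Gamma\le4 .
\end{equation}
Along a further subsequence, for each $\tau$ with $\nu_\tau>0$, the limits
\[
S_\tau=\nu_\tau^{-1}\lim\E(P_\tau X)_v(P_\tau X)_v^\top,\qquad R_\tau=\nu_\tau^{-1}\lim\E(P_\tau X)_v(P_\tau W)_v^\top
\]
exist. The columns of $R_\tau$ lie in $K_\tau$. By Lemma~\ref{lem:se}(b),
\[
\begin{pmatrix}S_\tau&R_\tau\\R_\tau^\top&\Gamma\end{pmatrix}\succeq0 .
\]
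Hence $B_\tau=R_\tau(\Gamma^{1/2})^{+}$, defined with the pseudoinverse, has its columns in $K_\tau$ and satisfies $B_\tau B_\tau^\top\preceq S_\tau$.

The orthogonal decomposition \eqref{slice} gives $\sum\nu_\tau S_\tau\preceq\Sigma+\Gamma$. It also gives $\sum\nu_\tau R_\tau=\lim\E X_vW_v^\top=\Gamma$, since $J$ and the types of frequency zero contribute nothing, by Lemma~\ref{lem:se}(b). Therefore
\begin{equation}\label{limB}
\bar B\bar B^\top=\Gamma,\qquad \E BB^\top\preceq\Sigma+\Gamma .
\end{equation}
Write $\sz=\Sigma^{1/2}g$, where $g$ is standard Gaussian in $V$, independent of $\sigma$, and uncorrelated with $\sw$. Put $\sx=\E[m+\sz+\sw\mid\sigma,g]$. Then $\E\sx=m$, $\E\sx g^\top=\Sigma^{1/2}$, and $\Gamma_\sx\preceq\Gamma$. By convexity, $\E\varphi_\sigma(\sx)\le\E\varphi_\sigma(m+\sz+\sw)$.

If the proposition fails, we obtain a sequence of such objects for which $\varphi_\sigma(m+\sz+\sw)\to0$ in probability, and hence in $L^1$ by \eqref{normal}. Pass to a subsequence along which $m,\Sigma,\Gamma$ and the $B_\tau$ converge, and $\sx$ converges weakly in $L^2(\sigma,g)$. The relations \eqref{normal} and \eqref{limB} persist, as do $\E\sx=m$ and $\E\sx g^\top=\Sigma^{1/2}$. By weak lower semicontinuity, the limit satisfies $\sx\in C_\sigma$ almost surely and $\Gamma_\sx\preceq\Gamma$.

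If the limit $\sx$ were zero, then $m=0$ and $\Sigma=0$. Then $\Cov B=0$ by \eqref{limB}, and $\Gamma=0$ by (R1), contrary to \eqref{normal}. So $(\sx,B)$ is a Gaussian ghost of level $1$, a contradiction.
\end{proof}

Proposition~\ref{prop:gap} will give residuals that are small in mean square. Exact recovery needs control at every pixel, which the next lemma supplies. Its proof is in Appendix~\ref{app:inf}. We write $\dist_\infty$ for distance in $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:inf}
For all $L,\lambda>0$ there is $s>0$ such that every $V$-valued field $r$ with Lipschitz constant at most $L$ and $\limsup\|r_v\|_{L^2}\le s$ satisfies $\limsup\E\dist_\infty(r,\cL^\perp)\le3\lambda$.
\end{lemma}

We now build a certificate that ignores a small random set of pixels. Let $\eta=c/4$, with $c$ from Proposition~\ref{prop:gap}. Mark pixel $v$ by setting $\omega_v=\mathbf 1\{\Phi(\xi^2_v)>1-\eta\}$. Put $\cB=\{X\in\cL:\|X\|_1\le1\}$ and
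\[
D(X)=\frac1n\sum_v\varphi_{\sigma_v}(X_v),\qquad D_\omega(X)=\frac1n\sum_v(1-\omega_v)\,\varphi_{\sigma_v}(X_v).
\]

\begin{proposition}\label{prop:cert}
There is a constant $C_1$ such that $\E\sup_{X\in\cB}\{\langle h,X\rangle_n-C_1D_\omega(X)\}\to0$.
\end{proposition}
\begin{proof}
Choose a smooth function $a(\xi^1,\xi^2)\in[0,1]$ with bounded derivatives that vanishes on marked pixels and near the jumps of $\sigma$, and equals $1$ with probability at least $1-c/2$.

Let $\psi_\sigma^0$ be the projection onto the intersection of $C_\sigma^\circ$ with the unit ball. Then $|\psi^0_\sigma(x)|=\min\{1,\varphi_\sigma(x)\}$ and $\langle x,\psi^0_\sigma(x)\rangle\ge|\psi^0_\sigma(x)|^2$. Hence
\begin{equation}\label{descent}
|x-a\psi_\sigma^0(x)|^2\le|x|^2-a\min\{1,\varphi_\sigma(x)\}^2 .
\end{equation}
Let $\psi_\sigma$ be a mollification of $\psi_\sigma^0$ at uniform distance at most $\epsilon$, where $\gamma:=\sqrt{1-c/2}+\epsilon<1$. Like $\psi^0_\sigma$, it takes values in $C_\sigma^\circ$ and in the unit ball, and its Jacobian is symmetric with spectrum in $[0,1]$.

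With $s_t=\gamma^t\sqrt{\dim V}$ and $r^0=h$, define
\[
X^t=\Pi_\cL r^t,\qquad r_v^{t+1}=X_v^t-s_t\,a(\xi_v^1,\xi_v^2)\,\psi_{\sigma_v}(X_v^t/s_t).
\]
These fields are computable, because the entries of $\Pi_\cL$ are multipliers and $a\psi_\sigma$ is smooth in all its arguments.

We claim that $\limsup\|r_v^t\|_{L^2}\le s_t$. Given this for $t$, the field $X^t/s_t$ has $L^2$ norm at most $1+o(1)$. Along primes where that norm is at least $\frac12$, Proposition~\ref{prop:gap} bounds the expectation of the right side of \eqref{descent} by $1-c/2+o(1)$. Along the other primes it is at most $\frac14$. This proves the claim for $t+1$.

The maps $\Pi_\cL$ and $x\mapsto x-s_ta\psi_\sigma(x/s_t)$ are nonexpansive. So step $t$ increases the Lipschitz constant by at most $s_t\operatorname{Lip}(a)$. With $C_1=\sum_ts_t$, every $r^T$ therefore has Lipschitz constant at most $L=1+C_1\operatorname{Lip}(a)$, \emph{uniformly in $T$}.

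Summing the steps gives $h=Y+Y'+r^T$. Here $Y\in\cL^\perp$, while $Y'_v\in C_{\sigma_v}^\circ$ and $|Y'_v|\le C_1(1-\omega_v)$. For $X\in\cB$ it follows that
\[
\langle h,X\rangle_n\le C_1D_\omega(X)+\dist_\infty(r^T,\cL^\perp).
\]
Given $\lambda>0$, choose $T$ so that $s_T$ is below the number $s$ of Lemma~\ref{lem:inf}. The expected supremum is then at most $3\lambda+o(1)$. It is nonnegative because $0\in\cB$.
\end{proof}

\subsection{Exact recovery results}\label{sec:exact}
The labels of the marked pixels have not been used. They suffice to remove every remaining ghost.

\begin{theorem}\label{thm:sub}
Suppose a regular system has no Gaussian ghost of level $1$. Then, for every design, there is a constant $C$ such that with high probability $\|X\|_1\le C\,D(X)$ for all $X\in\cL$. In particular, with high probability there is no ghost.
\end{theorem}
\begin{proof}
Let $\bar\varphi=\E\varphi_\sigma$, which vanishes exactly on $\bigcap_\sigma C_\sigma$. By (R2) and compactness of the unit sphere, there are $\beta,c_1>0$ with $\bar\varphi(x)+\beta\langle\ell,x\rangle\ge c_1|x|$ for all $x$. Since $\sum_v\langle\ell,X_v\rangle=0$ on $\cL$,
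\begin{equation}\label{coercive}
n^{-1}\textstyle\sum_v\bar\varphi(X_v)\ge c_1\|X\|_1\qquad(X\in\cL).
\end{equation}
Put $C_2=\sqrt{2\pi}\,C_1$ and
\[
\Xi=\sup_{X\in\cB}\Big\{\frac1n\sum_v\omega_v(\bar\varphi-\varphi_{\sigma_v})(X_v)-C_2D_\omega(X)\Big\}.
\]
Condition on the marks and on the unmarked labels. This fixes $D_\omega$, and the marked labels remain i.i.d. Let $\sigma'$ be an independent copy of the labels, and put $f_v=\varphi_{\sigma'_v}-\varphi_{\sigma_v}$, a $2$-Lipschitz function.

By Jensen's inequality we may replace $\bar\varphi-\varphi_{\sigma_v}$ with $f_v$. By symmetry we may then multiply the $f_v$ by independent random signs. By Jensen's inequality again, we may replace the signs with $\sqrt{\pi/2}\,g_v$, for independent standard Gaussians $g_v$. None of these steps decreases the expected supremum.

The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{at} states that, of two Gaussian processes with the same mean function, the one with larger increments has the larger expected supremum. We apply it conditionally on $\sigma,\sigma',\omega$ and obtain
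\[
\E\,\Xi\le\sqrt{2\pi}\ \E\sup_{X\in\cB}\{\langle h,X\rangle_n-C_1D_\omega(X)\}\longrightarrow0 .
\]

Let $\mathcal E$ be the event that some $X\in\cL$ has $\|X\|_1=1$ and $D(X)\le\alpha$. On $\mathcal E$, choose such an $X$ as a function of the labels alone, and put $X=0$ otherwise. This $X$ is independent of the marks. Using it in the supremum, and applying \eqref{coercive}, gives
\[
\E\,\Xi\ge\big(\eta c_1-(\eta+C_2)\alpha\big)\,\mathbb P(\mathcal E).
\]
For a small fixed $\alpha>0$ we conclude that $\mathbb P(\mathcal E)\to0$. Take $C=1/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $X\in\cC$ be the image associated with $\widehat w$. Since $w^\dagger$ is feasible, $\sum_i|A_i(\widehat w_i-w_i^\dagger)|^2\le4|e|^2$. We have $|A_\theta w|^2=p(|P_\theta w|^2+|Jw|^2)$, each element is measured at some angle, and there are finitely many types. Hence the unnormalized Euclidean distance from $X$ to $X'=\Pi_\cL X$ is $O(p^{-1/2}|e|)$. It follows that $D(X')\le\|X-X'\|_1=O(p^{-3/2}|e|)$. Now apply Theorem~\ref{thm:sub} to $X'$.
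\end{proof}

\subsection{Nonuniqueness results}\label{sec:dual}
For the converse we apply Theorem~\ref{thm:sub} to a dual system. We first need a weak duality for Gaussian ghosts.

\begin{lemma}\label{lem:weak}
Let $(\sx,B)$ and $(\sy,B')$ be Gaussian ghosts of a system and of its dual, of levels $\kappa,\kappa'\ge1$ with $\kappa\kappa'>1$. Then $\Sigma_\sx\Sigma_\sy=0$.
\end{lemma}
\begin{proof}
For $S,T\succeq0$ let $F(S,T)=\tr(S^{1/2}TS^{1/2})^{1/2}$, the nuclear norm of $S^{1/2}T^{1/2}$. It is symmetric and increasing in each argument. We use two standard consequences of the polar decomposition (see \cite{op}), where matrices carry the Frobenius inner product:
\begin{itemize}
\item for random matrices $M,M'$ of the same size, $|\E\langle M,M'\rangle|\le F(\E MM^\top,\E M'M'^\top)$;
\item for fixed $M,M'$ of the same size, $F(MM^\top,M'M'^\top)=\langle MO,M'\rangle$ for some orthogonal $O$.
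\end{itemize}
After padding, the two Gaussian vectors have the same dimension, and $B,B'$ have the same size.

Realize $\sx$ and $\sy$ with the same label, and with Gaussian vectors related by the orthogonal map that maximizes the expected inner product of their linear parts. The means are orthogonal, and each linear part is uncorrelated with both remainders. Since $\langle\sx,\sy\rangle\le0$ almost surely,
\[
F(\Sigma_\sx,\Sigma_\sy)\le F(\Gamma_\sx,\Gamma_\sy)\le F(\bar B\bar B^\top,\bar B'\bar B'^\top)=\langle\bar BO,\bar B'\rangle
\]
for some orthogonal $O$. Now $\langle B_\tau O,B'_\tau\rangle=0$ for each $\tau$. So by \eqref{covB},
\[
\langle\bar BO,\bar B'\rangle=-\sum_\tau\nu_\tau\langle(B_\tau-\bar B)O,B'_\tau-\bar B'\rangle\le F(\Cov B,\Cov B')\le\frac{F(\Sigma_\sx,\Sigma_\sy)}{\sqrt{\kappa\kappa'}} .
\]
Thus $F(\Sigma_\sx,\Sigma_\sy)=0$.
\end{proof}

A system and its dual can both have ghosts, in different directions of $V$. We therefore work inside a subspace. Call $U\subseteq V$ \emph{saturated} if, for every design, with high probability every $U$-valued image is the sum of a $U$-valued element of $\cC$ and a $U$-valued element of $\cL$. Put
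\[
U^\flat=\sum_{\nu_\tau>0}(K_\tau\cap U).
\]

\begin{lemma}\label{lem:sat}
If $U$ is saturated, then with high probability the span of the values of all ghosts contains $U^\flat$.
\end{lemma}
\begin{proof}
For each type $\tau$ with $\nu_\tau>0$, choose one angle $\theta_\tau$ of that type and make it full. This gives a design with the same limits, and a subspace $\cL'\subseteq\cL$. Let $0\ne x\in K_\tau\cap U$, and let $f\ne0$ be a scalar image in the range of $P_{\theta_\tau}$. By saturation, $fx=X+X'$ with $X\in\cC$ and $X'\in\cL'$. Then $X\in\cC\cap\cL$ and $P_{\theta_\tau}X=fx$. So $x$ lies in the span of the values of $X$.
\end{proof}

\begin{theorem}\label{thm:super}
Let $(\sx,B)$ be a Gaussian ghost of level $\kappa>1$ in a regular system with $K_0=\{0\}$. Let $U$ be the span of the columns of the $B_\tau$ with $\nu_\tau>0$. Then $U=U^\flat\ne\{0\}$, and $U$ is saturated.
\end{theorem}
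\begin{proof}
Clearly $U=U^\flat$. If $U=\{0\}$, then $\Gamma_\sx=0$, so $\sx$ is a nonzero linear function of $g$. All the cones then contain a common line, contrary to (R2).

We first move the ghost into $U$. Put $\Sigma=\kappa\,\E BB^\top-\bar B\bar B^\top$. Then $(\kappa-1)\E BB^\top\preceq\Sigma\preceq\Sigma_\sx$, and $\Sigma$ has range $U$. Choose a contraction $R$ with $\Sigma^{1/2}=\E[\sx g^\top]R$. With an independent standard Gaussian $g'$, put
\[
g_1=R^\top g+(I-R^\top R)^{1/2}g',\qquad \sx_1=\E[\sx\mid\sigma,g_1].
\]
The vector $g_1$ is standard Gaussian, and $\E[g\mid g_1]=Rg_1$. Hence $\sx_1\in C_\sigma$, $\E\sx_1=0$, $\Sigma_{\sx_1}=\Sigma$, and $\Gamma_{\sx_1}\preceq\Gamma_\sx\preceq\bar B\bar B^\top$. In particular $\sx_1\in U$ almost surely. So $(\sx_1,B)$ is a Gaussian ghost of level $\kappa$ for the system on $U$ with cones $C_\sigma\cap U$ and subspaces $K_\tau\cap U$. Its matrix $\Sigma_{\sx_1}$ is invertible on $U$.

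The dual of this system, taken inside $U$, is regular. Condition (R1) holds because $U=U^\flat$. For (R2), let $y\in U$ lie in all the polar cones. Then $\langle y,\sx_1\rangle$ is nonpositive and has mean zero, so it vanishes, which forces $y=0$.

By Lemmas~\ref{lem:weak} and \ref{lem:nonzero}, this dual system has no Gaussian ghost of level $1$. By Theorem~\ref{thm:sub}, with high probability it has no ghost. This says that the sum of the $U$-valued parts of $\cC$ and $\cL$ is a convex cone with trivial polar. It is therefore the space of all $U$-valued images.
\end{proof}

Theorem~\ref{thm:super} and Lemma~\ref{lem:sat} prove Theorem~\ref{thm:main}(ii).

\subsection{Partial recovery}\label{sec:partial}
Consider the tomographic system, and suppose that a positive fraction of the angles is used by all XRF agents. The \emph{quotient} by a subspace $U$ is the system on $\R^q/U$ formed by the images of the $C_\sigma$ and $K_\tau$, with $K_0=\{0\}$. It satisfies (R1), because full angles remain full. So it is regular unless its cones contain a common line.

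Starting from $U=\{0\}$, enlarge $U$ by steps of two kinds:
\begin{enumerate}
\item[(a)] if the cones of the quotient contain a common line, replace $U$ by the preimage of that line;
\item[(b)] if the quotient is regular and has a Gaussian ghost of level greater than $1$, replace $U$ by the preimage of the subspace given by Theorem~\ref{thm:super}.
\end{enumerate}
Call a subspace obtained in this way \emph{reachable}. Call it \emph{terminal} if, in addition, it equals $\R^q$ or its quotient is regular with index less than $1$.

\begin{theorem}\label{thm:partial}
Let Assumption~\ref{ass} hold and let $e=0$. Suppose that a positive fraction of the angles is used by all XRF agents, and that only types with $\nu_\tau>0$ occur. If $U$ is terminal, then with high probability the following holds for all $y\in\R^q$:
\[
\sum_iy_ic_iw_i\ \text{ is the same for all minimizers of \eqref{model}}\quad\Longleftrightarrow\quad y\perp U^\flat .
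\]
Moreover, for every $\nu$, a terminal subspace exists for $\nu^\eta$ for all but at most $q$ values of $\eta\in(0,1)$.
\end{theorem}
\begin{proof}
The sets $\cC$ and $\cL$ of a quotient are the images of the original ones. Suppose $U$ is saturated and $U'/U$ is saturated in the quotient. Decompose a $U'$-valued image in the quotient and lift both terms. The remainder is $U$-valued and can be decomposed in turn. Hence $U'$ is saturated.

A line contained in all the cones is trivially saturated. Together with Theorem~\ref{thm:super}, this shows that every reachable subspace is saturated. By Lemma~\ref{lem:sat}, the span of the values of the ghosts contains $U^\flat$.

If $U$ is terminal, Theorem~\ref{thm:sub} for the quotient shows that with high probability every ghost $X$ is $U$-valued. Then $P_\theta X$ takes values in $K_{\tau(\theta)}\cap U$ and $JX=0$, so $X$ is $U^\flat$-valued. The span is therefore exactly $U^\flat$, which proves the equivalence.

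Now suppose that there is no terminal subspace at any of $\eta_1>\dots>\eta_{q+1}$. A maximal reachable subspace $U_1$ for $\eta_1$ is then proper, and its quotient is regular with index exactly $1$. The scaling in Remark~\ref{rem:scale} holds for every quotient. So $U_1$ is also reachable for $\eta_2$, where its quotient has index greater than $1$. It therefore extends to a strictly larger maximal reachable subspace $U_2$ for $\eta_2$. Continuing, we obtain a strictly increasing chain of $q+1$ proper subspaces of $\R^q$, which is impossible.
\end{proof}

\section{Explicit Results}\label{sec:explicit}
To locate a threshold, it suffices to exhibit Gaussian ghosts of a system and of its dual. We call XRT \emph{complete} if $\Theta_N$ contains all angles. All ghosts then take values in $H=\{x:\sum_ix_i=0\}$, and we may use the system on $H$ with cones $C_\sigma\cap H$. A sample is \emph{pure} if each pixel holds exactly one element. Throughout this section $e=0$, decimals are rounded, and all conclusions hold with high probability.

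For example, suppose XRT is complete and the XRF agents share one set of angles, of fraction $\delta$. Then $\E BB^\top=\bar B\bar B^\top/(1-\delta)$, and \eqref{gg} shows that for every composition law the threshold is
\[
\delta_*=\sup\big\{\delta:\ \E[\sx g^\top]\,\E[g\sx^\top]\succeq\delta\,\E\sx\sx^\top\text{ for some }\sx\ne0\text{ with }\sx\in C_\sigma\cap H,\ \E\sx=0\big\}.
\]

\subsection{Effect of the allocation of angles}
\begin{proposition}\label{prop:iso}
Consider a regular system with $K_0=\{0\}$, and let $g$ be standard Gaussian in $V$. Suppose that for some $t\in V$ the vector $\sx=\Pi_{C_\sigma}(g-t)$ satisfies $\E\sx=0$ and $\E\sx\sx^\top=\E\sx g^\top=aI$, with $0<a<1$. Suppose also that $\sum\nu_\tau\Pi_{K_\tau}=bI$. If $a+b<1$, there is no Gaussian ghost of level $1$. If $a+b>1$, there is one of level greater than $1$.
\end{proposition}
\begin{proof}
We have $\Sigma_\sx=a^2I$ and $\Gamma_\sx=a(1-a)I$. If $b>0$, taking $B_\tau=b^{-1}\sqrt{a(1-a)}\,\Pi_{K_\tau}$ gives a Gaussian ghost of level $b/(1-a)$.

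The vector $\sy=g-t-\sx$ lies in $C_\sigma^\circ$, with $\Sigma_\sy=(1-a)^2I$ and $\Gamma_\sy=\Gamma_\sx$. Also $b<1$ by (R1). Taking $B'_\tau=(1-b)^{-1}\sqrt{a(1-a)}\,\Pi_{K_\tau^\perp}$ gives a dual Gaussian ghost of level $(1-b)/a$. If this level exceeds $1$, Lemmas~\ref{lem:weak} and \ref{lem:nonzero} exclude a Gaussian ghost of level $1$.
\end{proof}

If $\dim V=1$, the conditions on the moments of $\sx$ hold whenever $t$ minimizes $\E|\Pi_{C_\sigma}(g-t)|^2$, with $a$ equal to the minimum. An element that is present with probability $\rho\in(0,1)$ and is reconstructed alone therefore needs the Donoho--Tanner fraction
\[
\delta_+(\rho)=\min_t\big\{\rho(1+t^2)+(1-\rho)\E(g-t)_+^2\big\}.
\]
By Remark~\ref{rem:same}, this is also its threshold when all agents use the same angles.

\begin{corollary}\label{cor:sym}
Let $q\ge2$, let Assumption~\ref{ass} hold with $\mathbb P(\sigma\ne\emptyset)>0$, and let XRT be complete. Suppose that the law of $\sigma$ and the frequencies $\nu$ are invariant under permutations of the elements. Put
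\[
\Delta=\E|\Pi_{C_\sigma\cap H}\,g|^2,\qquad \chi=\sum_\tau\nu_\tau\min\{|\tau\cap[q]|,\,q-1\},
\]
where $g$ is standard Gaussian in $H$. Recovery is exact if $\chi>\Delta$, and the minimizer is not unique if $\chi<\Delta$.
\end{corollary}
\begin{proof}
Permutations fix no nonzero vector of $H$, and only scalar operators on $H$ commute with all of them. So Proposition~\ref{prop:iso} applies with $t=0$, $a=\Delta/(q-1)$, and $b=1-\chi/(q-1)$. Now use Theorems~\ref{thm:sub} and \ref{thm:super} and Lemma~\ref{lem:sat}.
\end{proof}

Each XRF agent thus needs the fraction $\Delta/(q-1)$ if the XRF angles are common, and $\Delta/q$ if no angle is used by all XRF agents. For pure samples, the cone is a half-line when $q=2$ and a sector of angle $\pi/3$ when $q=3$. So $\Delta=1/2$ and $\Delta=5/6$, respectively. Table~\ref{tab} lists the thresholds.

\begin{table}[ht]
\centering
\caption{Critical fraction of angles per XRF agent, for pure samples with equally likely elements.}\label{tab}
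\smallskip
\begin{tabular}{cccc}
\toprule
$q$ & no XRT, or all angles common & complete XRT, common XRF & complete XRT, disjoint XRF\\
\midrule
$2$ & $0.696$ & $1/2$ & $1/4$\\
$3$ & $0.554$ & $5/12$ & $5/18$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Effect of incomplete transmission data}
When neither modality is complete, the sum and the difference of the elements are sampled at different rates. Proposition~\ref{prop:iso} does not cover this situation.

\begin{proposition}\label{prop:trade}
Let the sample be pure, with two equally likely elements. Let $\Theta_1=\Theta_2\subseteq\Theta_3$ have limiting fractions $0<\delta_F\le\delta_T<1$. Then
\[
\kappa_*=\frac{2-\delta_F-\delta_T}{\Phi(t)},\qquad\text{where $t>0$ solves}\quad \frac{t}{t\Phi(t)+\Phi'(t)}=\frac{1-\delta_T}{2-\delta_F-\delta_T}.
\]
\end{proposition}
\begin{proof}
Write $\Phi=\Phi(t)$, $\mu=t\Phi+\Phi'(t)$, $u=t/\mu$, and $\bar u=1-u$. Since $du/dt=\Phi'(t)/\mu^2$, the function $u$ increases from $0$ to $1$, so $t$ is well defined. By \eqref{scale}, it suffices to prove that $\kappa_*=1$ when $1-\delta_T=u\Phi$ and $1-\delta_F=\bar u\Phi$.

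Use the coordinates $(x_+,x_-)=(x_1+x_2,\,x_1-x_2)$. The cone is $\{x_+\ge\varepsilon x_-\}$, where $\varepsilon$ is a uniform random sign. The projections $\Pi_{K_\tau}$ are diagonal, with mean $\bar\Pi=\diag(u\Phi,\bar u\Phi)$.

For a standard Gaussian $\zeta$, the variable $r=(\zeta+t)_+$ has $\E r=\mu$ and $\E r^2=\Phi+t\mu$. So the positive numbers $a,b$ defined by
\[
a^2=u\Var(r)/\Phi,\qquad b^2=\bar u\,\E r^2/\Phi
\]
satisfy $a^2+b^2=1$. We may therefore take $\zeta=\varepsilon bg_2-ag_1$, which is independent of $\varepsilon$. Define
\[
\sx=(ag_1-t+ur,\ bg_2-\varepsilon\bar ur),\qquad \sy=(-r,\ \varepsilon r).
\]
Then $\sx_+-\varepsilon\sx_-=r-(\zeta+t)\ge0$ and $\E\sx=0$, while $\sy$ lies in the polar cone. The symmetry $(\varepsilon,g_2)\mapsto(-\varepsilon,-g_2)$ makes all the following matrices diagonal. Gaussian integration by parts gives
\begin{align*}
\Cov\sx&=\diag(a^2\delta_T,\ b^2\delta_F),&\Gamma_\sx&=\bar\Pi\Cov\sx,\\
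\Cov\sy&=\diag(a^2\Phi/u,\ b^2\Phi/\bar u),&\Gamma_\sy&=(I-\bar\Pi)\Cov\sy .
\end{align*}
With $B_\tau=\Pi_{K_\tau}\bar\Pi^{-1}\Gamma_\sx^{1/2}$ and $B'_\tau=\Pi_{K_\tau^\perp}(I-\bar\Pi)^{-1}\Gamma_\sy^{1/2}$, both pairs satisfy \eqref{gg} with equality at level $1$. Thus $\kappa_*\ge1$. Since $\Sigma_\sy=\Phi^2\diag(a^2,b^2)$ is invertible, Lemmas~\ref{lem:weak} and \ref{lem:nonzero} give $\kappa_*\le1$.
\end{proof}

The critical curve joins $(\delta_F,\delta_T)=(0.696,0.696)$ to $(1/2,1)$. At $(0.6,0.9)$ the index is $0.93$, so the joint problem recovers the sample. At this point XRF alone determines neither element, and XRT alone does not determine the total attenuation, which is positive at every pixel.

\subsection{Effect of unequal abundances}
\begin{proposition}\label{prop:cascade}
Let the sample be pure, with three elements of probabilities $\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon$, where $0<\epsilon<1$. Let XRT be complete, and let the XRF agents share one set of angles of limiting fraction $\delta\in(0,1)$. Put
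\[
\delta_1=\frac{1-\epsilon}{2},\qquad \delta_2=\min_t\big\{(1-\epsilon)\E(g-t)_+^2+\epsilon\,\E(g+t)_+^2\big\},
\]
and suppose that $\delta_2<\delta_1$. Then all three elements are recovered if $\delta>\delta_1$, only the third is recovered if $\delta_2<\delta<\delta_1$, and none is recovered if $\delta<\delta_2$.
\end{proposition}
\begin{proof}
Let $U\subset H$ be the line spanned by $(1,-1,0)$. The system on $U$ has two opposite half-lines, each with probability $(1-\epsilon)/2$, and the cone $\{0\}$ with probability $\epsilon$. In the coordinate $x_3$, the quotient $H/U$ has the cone $\R_+$ with probability $1-\epsilon$ and the cone $\R_-$ with probability $\epsilon$. By Proposition~\ref{prop:iso}, their thresholds are $\delta_1$ and $\delta_2$.

If $\delta>\delta_2$, the quotient has no ghost, so every ghost is $U$-valued. If $\delta>\delta_1$, there is no $U$-valued ghost either. If $\delta<\delta_1$, then $U$ is saturated. If $\delta<\delta_2$, then $H/U$ is saturated too, and hence so is $H$, as in the proof of Theorem~\ref{thm:partial}. Lemma~\ref{lem:sat} completes the proof.
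\end{proof}

For $\epsilon=0.1$ the two transitions are at $\delta_2=0.256$ and $\delta_1=0.45$. The XRF data impose $(2\delta+o(1))n$ independent equations on $H$-valued images. The cone $\prod_v(C_{\sigma_v}\cap H)$ has statistical dimension $5n/6$, whatever the abundances. By \cite{almt}, the same number of Gaussian equations therefore suffices as soon as $\delta>5/12$. For $5/12<\delta<0.45$, Gaussian measurements succeed and \eqref{model} fails.

\section{Conclusions}\label{sec:concl}
For the finite Radon transform and i.i.d.\ compositions, the index $\kappa_*$ decides whether multimodal reconstruction is exact, apart from the boundary case $\kappa_*=1$. The same construction, applied to quotients, identifies the recoverable combinations of elements under the hypotheses of Theorem~\ref{thm:partial}. The results concern the minimizers of \eqref{model}, so they do not depend on whether it is solved centrally or by a federated method. They also show that transmission data can improve the identifiability of the elements only through angles that some fluorescence agent omits.

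The analysis is asymptotic, and it gives no rate for the probabilities. It does not cover nonperiodic ray geometries, spatially correlated compositions, or self-absorption. It would also be useful to optimize the allocation $\nu$ for a given composition law and given costs of the two modalities.

\appendix

\section{Proof of Lemma~\ref{lem:se}}\label{app:se}
We use Pisier's inequality \cite{pisier}. For a locally Lipschitz function $f$ of a standard Gaussian vector, and $2\le r<\infty$,
\begin{equation}\label{pisier}
\|f-\E f\|_{L^r}\le C_r\big\||\nabla f|\big\|_{L^r},
\end{equation}
where $C_r$ does not depend on the dimension. Call a scalar field $F$ \emph{Lipschitz} if its Lipschitz constant and $\|F_v\|_{L^2}$ are bounded in $p$. By \eqref{pisier}, $F_v$ then has bounded moments of all orders, and $(JF)_v-\E F_v\to0$ in $L^2$.

Call a multiplier \emph{centered} if $t_0=0$ and $\sum_\theta t_\theta=0$. By \eqref{slice}, a centered multiplier has zero diagonal and entries of size $O(1/p)$. Every multiplier $T$ can be written as
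\begin{equation}\label{split}
T=\bar tI+M+(t_0-\bar t)J,
\end{equation}
where $\bar t$ is the average of the $t_\theta$ and $M$ is centered.

\medskip\noindent\emph{Step 1: alternating products have small entries.}
An \emph{alternating product} is a matrix $\Psi=M_0D_1M_1\cdots D_lM_l$. Here the $M_j$ are centered multipliers, and the $D_j$ are diagonal matrices whose diagonals are uniformly bounded Lipschitz fields of mean zero. Its operator norm is bounded. We claim that for all $r<\infty$ and $\epsilon>0$,
\begin{equation}\label{small}
\big\|\max_{u,v}|\Psi_{uv}|\big\|_{L^r}=O(p^{-1/2+\epsilon}).
\end{equation}
We use induction on $l$, the case $l=0$ being clear. There are only $p^4$ entries and $r$ is arbitrarily large, so it suffices to bound each entry separately.

The gradient of $\Psi_{uv}$ with respect to the diagonal of $D_j$ is the vector
\[
\big((M_0\cdots M_{j-1})_{uw}\,(M_j\cdots M_l)_{wv}\big)_{w\in G}.
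\]
Its norm is at most the largest entry of the first product times the operator norm of the second. By the chain rule, \eqref{pisier}, and induction, $\Psi_{uv}-\E\Psi_{uv}$ satisfies the required bound.

It remains to bound the mean. The matrix $\E\Psi$ commutes with the maps $v\mapsto av+b$. So each off-diagonal entry is repeated at least $p-1$ times in its row. The row has bounded norm, so these entries are $O(p^{-1/2})$.

Each diagonal entry of $\E\Psi$ equals $n^{-1}\E\tr(D_1M_1\cdots D_lM_lM_0)$. Expand $M_lM_0$ by \eqref{split}, and consider the three terms.
\begin{itemize}
\item The term with $J$ has rank one, so it contributes $O(1/n)$.
\item The centered term gives $D_1$ times a shorter alternating product.
\item The term with $I$ gives $D_1(M_1\cdots M_{l-1})D_l$ if $l\ge2$. If $l=1$, it contributes $\E(D_1)_{vv}=0$.
\end{itemize}
The induction hypothesis now gives \eqref{small}.

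\medskip\noindent\emph{Step 2: programs.}
Call a function \emph{smooth} if it is $C^2$ and its value at $0$ and its first and second derivatives are bounded uniformly in $p$. Given fields $z=(z^1,\dots,z^k)$, call $u_v=f(\xi_v,z_v)$ \emph{white} if $f$ is smooth, $\E u_v=0$, and $\E\,\partial_{z^i}f(\xi_v,z_v)=0$ for all $i$.

A \emph{program} is a finite list of fields $z^j=M_ju^j$, where $M_j$ is centered and $u^j$ is white with respect to $z^1,\dots,z^{j-1}$. The $z^j$ are Lipschitz fields of mean zero. By the chain rule, the Jacobian of $z^j$ with respect to one component of $\xi$ is a finite sum of matrices $\Psi E$. Here $\Psi$ is an alternating product, and $E$ is a diagonal matrix given by a bounded Lipschitz field.

Let $S_{ij}=\E z^i_vz^j_v$. We claim that
\begin{equation}\label{stein}
\E\big[z_v^jF(\xi_v,z_v)\big]=\sum_iS_{ij}\,\E\,\partial_{z^i}F(\xi_v,z_v)+o(1),
\end{equation}
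uniformly over $C^1$ functions $F$ with a given bound on the gradient.

Let $\xi'$ be an independent copy of $\xi$, and put $\xi^{(t)}=t\xi+\sqrt{1-t^2}\,\xi'$. For Lipschitz functions $f_1,f_2$, the Gaussian covariance identity reads
\[
\Cov(f_1,f_2)=\int_0^1\E\big\langle\nabla f_1(\xi),\nabla f_2(\xi^{(t)})\big\rangle\,dt .
\]
Apply it to $f_1=F(\xi_v,z_v)$ and $f_2=z_v^j$. The direct dependence of $F$ on $\xi_v$ contributes diagonal entries of the matrices $\Psi E$, which are negligible by \eqref{small}. What remains is $\sum_i\int_0^1\E[\partial_{z^i}F\cdot Q^t_{ij}]\,dt$, where
\[
Q^t_{ij}=\big\langle\nabla z_v^i(\xi),\nabla z_v^j(\xi^{(t)})\big\rangle .
\]
This is a finite sum of entries $(\Psi EE'\Psi'^\top)_{vv}$, in which the primed factors are evaluated at $\xi^{(t)}$.

Differentiate such an entry with respect to any one diagonal factor. The factors on at least one side of it form an alternating product or the transpose of one. As in Step~1, \eqref{pisier} and \eqref{small} give $\Var Q^t_{ij}\to0$, uniformly in $t$. So we may replace $Q^t_{ij}$ by its mean. Finally $\int_0^1\E Q^t_{ij}\,dt=S_{ij}$, by the covariance identity. This proves \eqref{stein}.

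\medskip\noindent\emph{Step 3: two consequences.}
Pass to a subsequence along which $S$ converges. By \eqref{stein}, the function $\phi(s)=\E\exp(\mathrm i\langle\alpha,\xi_v\rangle+\mathrm is\langle\beta,z_v\rangle)$ satisfies $\phi'(s)=-s\,\beta^\top S\beta\,\phi(s)+o(1)$, uniformly on $[0,1]$. Hence $z_v$ is asymptotically a centered Gaussian vector independent of $\xi_v$, and so of $\sigma_v$.

Next, \eqref{stein} shows that a white field $u$ is asymptotically uncorrelated with every $z^j$ of any extension of the program. If $u'$ is also white and $M$ is centered, then $Mu'$ can be appended to the program. So by \eqref{split}, every multiplier $T$ satisfies
\begin{equation}\label{white}
\E\big[u_v(Tu')_v\big]=\bar t\,\E[u_vu'_v]+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: normal form.}
Every smooth function of a program splits as
\begin{equation}\label{nf}
F(\xi_v,z_v)=\E F+\sum_j(\E\,\partial_{z^j}F)\,z_v^j+u_v,\qquad u\text{ white}.
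\end{equation}
We claim that every computable field is within $o(1)$ in $L^2$ of such a function. Both kinds of operation are Lipschitz, so they keep errors of size $o(1)$ small. Pixelwise operations preserve the form, since programs can be concatenated.

Now apply a multiplier $T$ to \eqref{nf}. It maps constants to constants. By \eqref{split}, $Tu=\bar tu+Mu+o(1)$, and $Mu$ can be appended to the program. The same applies to $Tz^j=(TM_j)u^j$, since $TM_j$ is a multiplier. This proves the claim.

Apply \eqref{nf} to the components of $X$. Let $Z$ collect the linear terms and $W$ the white terms. All moments are bounded, so along a subsequence the coefficients converge and the laws converge with second moments. Part (a) follows from Step~3. Part (b) follows from $\E W_v=0$ and from \eqref{white} with $T=P_\tau$, since $P_\tau$ is an orthogonal projection that commutes with translations. \qed

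\section{Proof of Lemma~\ref{lem:inf}}\label{app:inf}
By (R1), the operator $S=(p+1)^{-1}\sum_\theta\Pi_{K_{\tau(\theta)}^\perp}$ on $V$ has a bounded inverse for large $p$. Put
\[
Q=\sum_\theta P_\theta\otimes\Pi_{K_{\tau(\theta)}^\perp}S^{-1},\qquad M=I-J-Q .
\]
The range of $Q$ lies in $\cL^\perp$, and the entries of $M$ are centered multipliers. So for some $C_0\ge1$, the operator $M$ has norm at most $C_0$, and its blocks $M_{uv}$ have norm at most $C_0/p$.

Let $r^0=r$ and $\lambda_t=2^{-t}\lambda$. Let $d^t_v$ be $r^t_v$ minus its projection onto the ball of radius $\lambda_t$, and put $r^{t+1}=Md^t$. Then $r^t=(r^t-d^t)+Qd^t+Jd^t+r^{t+1}$. With $s_t=\|r_v^t\|_{L^2}$, this gives for every $T$
\begin{equation}\label{telescope}
\E\dist_\infty(r,\cL^\perp)\le2\lambda+\sum_{t<T}s_t+\E\|r^T\|_\infty .
\end{equation}
The field $r^t$ has Lipschitz constant at most $L_t=C_0^tL$. Moreover $\E r_v^{t+1}=0$ and $s_{t+1}\le C_0\|d^t_v\|_{L^2}\le C_0s_t$.

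Let $\rho_t=(n^{-1}\sum_u|r_u^t|^2)^{1/2}$. At most $n\rho_t^2/\lambda_t^2$ pixels have $|r_u^t|\ge\lambda_t$, and $d^t_u$ vanishes locally at all other pixels. So the gradient of $r_v^{t+1}=\sum_uM_{vu}d_u^t$ has norm at most $C_0L_t\rho_t/\lambda_t$.

The function $\rho_t$ is $(L_t/p)$-Lipschitz and has mean at most $s_t$. We apply \eqref{pisier} with exponent $4$, first to $\rho_t$ and then to $r_v^{t+1}$. We also use $|d_v^{t+1}|\le|r_v^{t+1}|^2/\lambda_{t+1}$. For a constant $\Omega\ge2$ that depends only on $L$, $\lambda$, and the system, we obtain
\begin{equation}\label{quad}
\|r_v^{t+1}\|_{L^4}\le\Omega^{t+1}(s_t+p^{-1}),\qquad s_{t+2}\le\Omega^{t+1}(s_t^2+p^{-2}).
\end{equation}
Enlarge $\Omega$ so that $(1+C_0)\sum_{j\ge0}\Omega^{-2j-4}\le\lambda$, and take $s=\Omega^{-4}/6$.

Put $a_j=2\Omega^{2j+4}s_{2j}$, so that $a_0\le\exp(-1)$ for large $p$. By \eqref{quad},
\[
a_{j+1}\le\max\{a_j^2,\ 4\Omega^{4j+7}p^{-2}\}.
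\]
Let $j_*=\lceil\log_2\ln p\rceil$. For large $p$ and $j\le j_*$, the second term is at most $1/p$. By induction, $a_j\le\max\{\exp(-2^j),1/p\}$ for $j\le j_*$. In particular $s_{2j}\le\Omega^{-2j-4}$ for these $j$, and $s_{2j_*}\le1/p$.

Take $T=2j_*+1$. Then $\sum_{t<T}s_t\le\lambda$, and by \eqref{quad},
\[
\E\|r^T\|_\infty\le n^{1/4}\|r_v^T\|_{L^4}\le2\Omega^Tp^{-1/2}\longrightarrow0 ,
\]
since $\Omega^T$ is bounded by a power of $\ln p$. The lemma follows from \eqref{telescope}. \qed

\end{document}
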